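# Injective Continuous Generative Neural Networks: Quasi-Polynomial Ill-Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alberti, Santacesaria and Sciutto introduced Continuous Generative Neural Networks (CGNNs) and proved that they are injective. We determine how stable this injectivity is. Consider a CGNN with $L$ layers, whose first layer occupies a window of size $N$. For every wavelet, every admissible nonlinear activation and every admissible choice of filters, the condition number of its convolutional part grows at least like $N^{m(L-1)}$, where $m$ is at least the number of vanishing moments. For well-conditioned filters we prove upper and lower bounds that are uniform in the depth. They match for the Haar wavelet, and for every wavelet in the simplified architecture used in computations. At resolution $n$, the condition number of a deep network is then $n^{(m/2+o(1))\log_2 n}$, even with orthogonal filter banks, while that of the discrete network with the same filters is polynomial in $n$. We also show that the hypothesis on the scaling function in the injectivity theorem always holds.

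**Keywords:** Generative models, Injective networks, Condition numbers, Inverse problems, Wavelets.

## 1 Introduction

A generative model turns an inverse problem for a function into a finite-dimensional problem for a latent vector, which is usually solved by an iterative method. Injectivity of the generator makes the latent vector of a signal unique. Whether this vector can be computed depends on a quantitative form of injectivity: the condition number, that is, the ratio between the upper and lower Lipschitz constants of the generator.

Alberti, Santacesaria and Sciutto [1] constructed generators with values in $L^2(\mathbb R)$, called CGNNs. Each convolutional layer moves to the next scale of a multiresolution analysis and halves the number of channels. They proved that CGNNs are injective under mild conditions [1, Theorem 1], and deduced Lipschitz stability for inverse problems [1, Theorem 2]. The constants are not estimated. One may hope that they are comparable to those of discrete networks, where channels can be exchanged for resolution isometrically [6].

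Sharp results on stable injectivity mostly concern one layer. Lower Lipschitz bounds for ReLU layers are given in [12, 7], and frame bounds for strided convolutions in [10]. For neural operators, criteria for injectivity are given in [8]. For a deep network one usually multiplies the constants of the layers; see [2] for such constants and for examples of exploding inverses. The product can be very pessimistic, because the worst direction of one layer need not be related to that of the next. We know of no earlier lower bound for the condition number of CGNNs.

Our starting point (Section 2) is that every convolutional layer of a CGNN contains a fixed filter that vanishes at the Nyquist frequency. A single layer therefore loses a power of the window size, as is classical for Toeplitz matrices whose symbol has a zero [3]. The same computation proves that Hypothesis 1 of [1] always holds, as conjectured in [1, Remark 3].

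The main result (Section 3) is that every admissible nonlinearity makes these losses multiply, whatever the filters are. For the Haar wavelet and well-conditioned filters, the condition number on a window of size $N\ge CL^4$ behaves as follows.

| Network with $L$ layers | Condition number |
|---|---|
| Discrete, nonlinear | at most $C^L$ |
| Continuous, linear | at most $C^LN^2$ |
| Continuous, nonlinear | $2^{L^2+O(L\log L)}N^{2(L-1)}$ |

Thus the injectivity theorem cannot be improved to a bi-Lipschitz estimate that is polynomial in the resolution. The same holds for stability estimates in the latent space (Section 4). The proofs are in Section 5. The Appendix treats the leaky ReLU with arbitrary biases, and two-dimensional signals.

## 2 Architecture of CGNNs

### 2.1 The generator

We recall the architecture of [1], with stride $1/2$ and non-expansive layers.

**The spaces.** Let $\phi$ be a real, bounded, compactly supported scaling function of an orthonormal multiresolution analysis $(V_j)$ of $L^2(\mathbb R)$, with $\int\phi=1$. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$. We use the standard identities [4]
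$$\sum_k\phi(t-k)=1,\qquad \phi(t)=2\sum_k\mu_k\phi(2t-k)\qquad\text{a.e.}$$
The Laurent polynomial $\mu(z)=\sum_k\mu_kz^k$ satisfies $\mu(1)=1$. It has a zero of order $p\ge1$ at $-1$, where $p$ is the number of vanishing moments of the wavelet.

Fix $L\ge2$ and $j_1\in\mathbb Z$. Layer $l$ has $c_l=2^{L-l}$ channels and scale $j_l=j_1+l-1$. An element of $(V_{j_l})^{c_l}$ is identified with its coefficients $x_k\in\mathbb R^{c_l}$, and with the series $x(z)=\sum_kx_kz^k$. All norms are $\ell^2$ norms or the corresponding operator norms.

**The layers.** The generator is
$$G=\Phi\circ\Psi_1,\qquad \Phi=\tilde\sigma_L\circ\tilde\Psi_L\circ\dots\circ\tilde\sigma_2\circ\tilde\Psi_2\circ\tilde\sigma_1 .$$
The fully connected layer $\Psi_1$ is an injective affine map from $\mathbb R^S$ into
$$W_N=\big(\operatorname{span}\{\phi_{j_1,k}:|k|\le N\}\big)^{c_1}.$$
We call $n=\dim W_N=2^{L-1}(2N+1)$ the resolution. Up to boundary terms, it is the number of coefficients of the output. The convolutional layers are
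$$(\tilde\Psi_lf)_k=P_{V_{j_l}}\sum_{i=1}^{c_{l-1}}f_i*t^l_{i,k}+b^l_k,\qquad t^l_{i,k}=\sum_{r=0}^{\bar p}d^l_{r,i,k}\phi_{j_l,r},\quad b_k^l\in V_{j_l},$$
where $P_V$ is the orthogonal projection onto $V$.

**The nonlinearities.** In the *standard* architecture, $\tilde\sigma_l(f)=P_{V_{j_l}}(\sigma\circ f)$ in each channel, for some $\sigma:\mathbb R\to\mathbb R$. In the *simplified* architecture [1, Remark 7], which is used in the experiments of [1], $\sigma$ is applied to each coefficient. We treat both.

### 2.2 The fixed filter

By [1, Lemma 1], the linear part of $\tilde\Psi_l$ acts on coefficients as
$$A_l=\eta B_l,\qquad (B_lx)(z)=2^{-j_{l-1}/2}d_l(z)\,x(z^2).\tag{1}$$
Here $d_l(z)_{k,i}=\sum_rd^l_{r,i,k}z^r$, so that $B_l$ is an ordinary discrete transposed convolution. The first factor is multiplication by the Laurent polynomial
$$\eta(z)=\sum_r z^r\iint\phi(t)\phi(s)\phi(s-2t+r)\,ds\,dt .$$
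Hypothesis 1 of [1] requires $\eta\not\equiv0$. It was checked numerically there for the first 45 Daubechies scaling functions.

**Lemma 1.** *For every $\phi$ as above, $\eta(1)=1$ and $(1+z)^p$ divides $\eta$.*

*Proof.* Insert the refinement equation for $\phi(t)$ and substitute $t'=2t-k$. This gives $\eta=\mu\gamma$, where $\gamma$ has coefficients $\gamma_r=\iint\phi(t)\phi(s)\phi(s-t+r)\,ds\,dt$. Since the translates of $\phi$ sum to one, $\gamma(1)=1$. ∎

Let $m_*$ be the largest order of a zero of $\eta$ on the unit circle. We fix one zero $\zeta$ on the circle and denote its order by $m$:

- in the standard architecture, $\zeta=-1$;
- in the simplified architecture, $\zeta$ is a zero of order $m_*$.

Thus $p\le m\le m_*$, and $m=m_*$ in the simplified architecture.

**Example: the Haar wavelet.** Here $\eta(z)=(1+z)^2/4$, so $m=m_*=2$ in both architectures.

## 3 Conditioning of CGNNs

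For a map $f$, let $\Lambda(f)$ and $\lambda(f)$ be the supremum and the infimum of $\|f(x)-f(x')\|/\|x-x'\|$ over $x\ne x'$. Its condition number is $\kappa(f)=\Lambda(f)/\lambda(f)$. We write $\Lambda_N,\lambda_N,\kappa_N$ for these quantities when $f=\Phi|_{W_N}$.

**Assumptions on the nonlinearity.** We use Hypothesis 3 of [1] and exclude the linear case.

**Hypothesis 1.** The function $\sigma\in C^1(\mathbb R)$ is not linear, $\sigma(0)=0$, and $0<M_1\le\sigma'\le M_2$.

**Assumptions on the filters.** We consider a qualitative condition and a quantitative one.

**Hypothesis 2.** Each $B_l$ is injective on finitely supported sequences, and the biases $b_k^l$ are compactly supported.

**Hypothesis 3.** Each $B_l$ is invertible on $\ell^2$ with $\|B_l\|\|B_l^{-1}\|\le K$, and the biases $b_k^l$ vanish.

The determinant condition in [1, Hypothesis 2] implies the injectivity required in Hypothesis 2. Hypothesis 3 describes a favourable situation, and $K=1$ corresponds to orthogonal filter banks.

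**The conditioning theorem.**

**Theorem 1.** *Assume Hypothesis 1.*

*(a) Under Hypothesis 2 there is $c>0$, depending on $\Phi$, such that*
$$\kappa_N\ge c\,N^{m(L-1)}\qquad\text{for all }N\ge1 .$$

*(b) Under Hypothesis 3 there is $C$, depending only on $\phi,\sigma,\bar p,K$, such that for all $N\ge CL^4$*
$$C^{-L}\prod_{l=2}^L\Big(\frac{2^lN}{L^2}\Big)^{m}\le\kappa_N\le C^L\prod_{l=2}^L(2^lN)^{m_*}.$$

*Outline of the proof.* The full proof is in Section 5. Take $\zeta=-1$. The inverse of $A_l$ turns an alternating signal of length $M$ into a slowly varying one that is $M^m$ times larger. For the next inverse to amplify it again, the derivative of the nonlinearity must give this signal an alternating component.

We can choose the input so that this happens in one layer, but we then lose control of all the other layers. We therefore assign to each layer its own interval, order the intervals from left to right, and switch the corresponding inputs on and off independently. We use approximate inverses that are almost causal. The alternating sum over all settings of the switches then leaves only the term in which each layer acts in its own interval. This term is large, so some setting gives an ill-conditioned Jacobian.

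**Remark 1 (Sharpness).** Assume Hypothesis 3 and $m=m_*$. At fixed depth, $\kappa_N$ has exact order $N^{m(L-1)}$. If $L\to\infty$ and $CL^4\le N\le2^{o(L)}$, then
$$\kappa_N=n^{(m/2+o(1))\log_2n}.$$
Without the condition $m=m_*$, the order of $\log\kappa_N$ in this regime is still $(\log n)^2$. Since $m\ge p$, the lower bound grows with the number of vanishing moments.

**Remark 2 (Discrete and linear networks).** If $\eta$ is removed from (1), Hypothesis 3 gives $\kappa_N\le K^{L-1}(M_2/M_1)^L$ for all $N$. If instead $\sigma$ is linear, and $-1$ is the only zero of $\eta$ on the circle, then $\kappa_N\le C^LN^m$ by Lemma 6 below. The growth in Theorem 1 thus comes from the interaction of $\eta$ with the nonlinearity.

**Remark 3 (Upsampling by interpolation).** For the simplified architecture, the proof uses only $\eta(1)=1$ and $\eta(-1)=0$. The second property is the known condition for the absence of checkerboard artifacts [13]. Theorem 1 therefore also covers discrete generators that halve the channels and use the resize convolutions of [11]. One has $m=1$ for nearest-neighbour interpolation and $m=2$ for linear interpolation.

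## 4 Stability of inverse problems in the latent space

Given a forward map $\mathcal F$, the method of [1] applies the Landweber iteration to $\mathcal F\circ G$. Its convergence theory [5] rests on an estimate in the latent space,
$$\|\xi-\xi'\|\le C_{\rm lat}\|\mathcal F(G(\xi))-\mathcal F(G(\xi'))\| .\tag{2}$$
Normalize $\mathcal F$ and $G$ to have Lipschitz constant one. If (2) holds on $\mathbb R^S$, then $C_{\rm lat}\ge\kappa(G)$, even when $\mathcal F$ is the identity. The same bound holds for the supremum of the best constants over compact sets. The next result transfers Theorem 1 to $G$.

**Theorem 2.** *Assume Hypotheses 1 and 3.*

*(a) For every $3\le S\le n$, the supremum of $\kappa(G)$ over all affine isometries $\Psi_1:\mathbb R^S\to W_N$ equals $\kappa_N$.*

*(b) Suppose that $-1$ is the only zero of $\eta$ on the unit circle. There is $C$, depending only on $\phi,\sigma,\bar p,K$, such that if $S=n-k$ and $\bar N:=N/(k+1)\ge CL^4$, then every injective affine $\Psi_1:\mathbb R^S\to W_N$ gives*
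$$\kappa(G)\ge C^{-L}\bar N^{-m}\prod_{l=2}^L\Big(\frac{2^l\bar N}{L^2}\Big)^m .$$

By (a), a small latent dimension does not by itself improve the guarantee. By (b), when the latent dimension is nearly maximal, no fully connected layer can act as a preconditioner.

## 5 Proofs of the main results

### 5.1 Preliminary lemmas

The letter $C$ denotes large constants that may change from line to line. Under Hypothesis 3 they depend only on $\phi,\sigma,\bar p,K$. Under Hypothesis 2 they may depend on the whole of $\Phi$. They never depend on $N$. Until the proof of Theorem 1(a), the biases are zero.

**Normalization.** Define $\Sigma$ in each channel by
$$(\Sigma w)_k=\int\sigma\Big(\sum_iw_i\phi(t-i)\Big)\phi(t-k)\,dt$$
in the standard architecture, and by $(\Sigma w)_k=\sigma(w_k)$ in the simplified one. Multiplying the coefficients of each layer by a positive number does not affect condition numbers. We may therefore assume that $\|B_l\|=1$ and $\tilde\sigma_l(x)=s_l^{-1}\Sigma(s_lx)$ for some $s_l>0$.

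Let $D(w)$ be the Jacobian matrix of $\Sigma$ at $w$. In the standard architecture,
$$D(w)_{k,k'}=\int\sigma'\Big(\sum_iw_i\phi(t-i)\Big)\phi(t-k)\phi(t-k')\,dt .$$
In both architectures $D(w)$ is symmetric, $M_1I\le D(w)\le M_2I$ and $D(0)=\sigma'(0)I$. In particular, $\Sigma$ is bi-Lipschitz with constants $M_1$ and $M_2$. Let $w_l(x)$ be the argument of $\Sigma$ in layer $l$ when the input of $\Phi$ is $x$. The Jacobian of $\Phi$ is
$$J(x)=D(w_L(x))A_L\cdots D(w_2(x))A_2D(w_1(x)).$$
Linear operators are extended to complex sequences. Inputs $x$ are always real.

**Locality.** The index $k$ of layer $l$ has *position* $2^{1-l}k$. Supports, intervals and translations refer to positions unless indices are mentioned. We write $I^{+r}$ for the closed $r$-neighbourhood of an interval $I$.

The operations of layer $l$ have range at most $C2^{-l}$. Hence there is an integer $R\le C$ such that every entry of every layer depends only on the input within distance $R$. All the maps above are thus defined on arbitrary sequences, and commute with integer translations. Put
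$$Q(w)=D(w)^{-1}-D(0)^{-1},\qquad\text{so that }\|Q(w)\|\le1/M_1 .$$
Enlarging $R$, we may assume that $D(w)-D(0)$ vanishes outside the rows and columns within $R$ indices of $\operatorname{supp}w$. The same then holds for $Q(w)$. Inverting block by block gives
$$Q(w+w')=Q(w)+Q(w')\quad\text{if the supports are more than }2R\text{ indices apart.}\tag{3}$$

We first show that any one layer can be prescribed locally.

**Lemma 2.** *Let $w$ be a sequence in layer $l$ and $I$ a bounded interval. There is an input $x$ supported in $I^{+R}$ such that $w_l(x)=w$ on $I$. The sequence $w_l(x)$ is supported in $I^{+2R}$.*

*Proof.* We claim that each operation of the network can produce any prescribed values on any finite set of entries.

Let $U(x^0,x^1)(z)=x^0(z^2)+zx^1(z^2)$ be the unitary map that interleaves two sequences. Then $U^{-1}A_l$ is multiplication by a square matrix of Laurent polynomials, the polyphase matrix [14]. Its determinant is nonzero, because $A_l$ is injective on finitely supported sequences. A nonzero scalar Laurent polynomial acts surjectively on the space of all sequences, since the corresponding recurrence can be solved in both directions. Using the adjugate matrix, we see that $A_l$ is surjective on this space.

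For $\Sigma$, restrict both the argument and the value to a finite set of indices. The resulting map has a symmetric Jacobian bounded below by $M_1I$. It is a proper local diffeomorphism of a Euclidean space, hence onto by Hadamard's theorem [9], as in [1]. This proves the claim.

Finitely many outputs of an operation depend on finitely many of its inputs. Backward induction therefore gives an input with $w_l(x)=w$ on $I$. By locality we may set it to zero outside $I^{+R}$. The last assertion follows from $w_l(0)=0$. ∎

Put $\omega=\zeta^2$ and $\mathbf e=(\omega^{-k})_{k\in\mathbb Z}$. The next lemma is the only place where the nonlinearity of $\sigma$ is used.

**Lemma 3.** *There is a finitely supported scalar sequence $w^0$ such that the Laurent polynomial $\chi=Q(w^0)\mathbf e$ satisfies $\chi(\zeta)\ne0$.*

*Proof.* In the simplified architecture, take $w^0$ supported at $0$ with $\sigma'(w^0_0)\ne\sigma'(0)$.

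In the standard architecture, $\zeta=-1$ and $\mathbf e$ is the constant sequence $\mathbf 1$. Let $\psi(t)=\sum_k(-1)^k\phi(t-k)$. This function is bounded and $2$-periodic, and $\int_0^2\psi^2=2$. If $w_k=b_0+(-1)^kb_1$, then $D(w)$ is positive definite on the space of $2$-periodic sequences, and
$$(D(w)\mathbf 1)_0-(D(w)\mathbf 1)_1=\int_0^2\sigma'(b_0+b_1\psi)\psi .$$
Suppose that this vanishes for all $b_0,b_1$. Integration in $b_1$ gives $\int_0^2\sigma(b_0+b_1\psi)=2\sigma(b_0)$. Every mollification of $\sigma$ satisfies the same identity. Differentiating twice in $b_1$ at $0$ shows that each mollification is affine. Then $\sigma$ is linear, a contradiction.

Hence there is a $2$-periodic $w$ for which $D(w)\mathbf 1$ is not constant. The $2$-periodic solution $s$ of $D(w)s=\mathbf 1$ is then not constant either. Let $w^M$ equal $w$ on $\{1,\dots,2M\}$ and $0$ elsewhere. Let $s^M$ equal $s$ on this set and $1/\sigma'(0)$ elsewhere. The sequence $\delta=D(w^M)s^M-\mathbf 1$ is bounded by $C$ and vanishes except within $C$ indices of the two endpoints. We have
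$$Q(w^M)\mathbf 1=s^M-\mathbf 1/\sigma'(0)-D(w^M)^{-1}\delta .$$
The last term has norm at most $C$ and at most $2M+C$ nonzero entries. The alternating sum of $Q(w^M)\mathbf 1$ is therefore $M(s_0-s_1)+O(\sqrt M)$, which is nonzero for large $M$. ∎

Fix $w^0$ and $\chi$. They depend only on $\phi$ and $\sigma$. In any layer, let $Q_k$ be the operator that acts in every channel as $Q(w^0)$ translated by $k$ indices. Then
$$Q_k(\mathbf e\,v)=\omega^{-k}z^k\chi(z)\,v,\qquad v\in\mathbb C^{c_l}.\tag{4}$$
Lemma 2 gives no control of $w_l(x)$ just outside $I$. The following averaging argument removes the effect of this region.

**Lemma 4.** *Let $(h_k)$ be a complex scalar sequence in layer $l$, supported in a bounded interval $I$, with $|h_k|\le1$. For every integer $g\ge1$ there are finitely many inputs $x_i$ supported in $I^{+Cg}$, and complex numbers $\theta_i$, such that*
$$\sum_i|\theta_i|\le C,\qquad\Big\|\sum_kh_kQ_k-\sum_i\theta_iQ(w_l(x_i))\Big\|\le C2^{-g}.$$

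*Proof.* Split $h$ into the positive and negative parts of its real and imaginary parts. Split these further according to the residue of $k$ modulo a large constant, so that (3) applies to the translates of $w^0$ in each class. A finite sequence with values in $[0,1]$ is a convex combination of sequences with values in $\{0,1\}$. Hence $\sum h_kQ_k$ is a combination of operators $Q(w)$ with $\operatorname{supp}w\subset I^{+C}$, and the moduli of the coefficients sum to at most $C$. It suffices to approximate one such $Q(w)$. Rename $I^{+C}$ as $I$.

Apply Lemma 2 to $w$ on $I^{+3R}$, and again on $I^{+8R}$. We obtain inputs $x',x''$ supported in $I^{+9R}$ such that $w_l(x')=w+w'$ and $w_l(x'')=w+w''$, where
$$\operatorname{supp}w'\subset I^{+5R}\setminus I^{+3R},\qquad\operatorname{supp}w''\subset I^{+10R}\setminus I^{+8R}.$$
By (3),
$$Q(w)=\tfrac12Q(w_l(x'))+\tfrac12Q(w_l(x''))-\tfrac12Q(w'+w'').$$
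Repeat the argument for $w'+w''$ and the interval $I^{+10R}$. After $g$ steps, the moduli of the coefficients sum to at most $2$, and the remainder has norm at most $2^{-g}/M_1$. ∎

We now construct almost causal inverses of the linear layers, and sources that they amplify.

**Lemma 5.** *Let $a\ge C$ and $T\ge20a$ be integers, and let $\tau$ be translation by $T$. There are unit vectors $v_l\in\mathbb C^{c_l}$, $1\le l\le L$, with the following property. For each $l\ge2$ there are operators $\tilde A_l,H_l$ commuting with integer translations, a polynomial $q_l$ and a scalar sequence $h_l$ in layer $l$, such that:*

*(i) $\tilde A_lH_l=q_l(\tau)$, and*
$$\|\tilde A_l-A_l\|\le C2^{-a/C},\qquad\|q_l(\tau)\|\le C,\qquad\|H_l\|\le(2^LT)^C;$$

*(ii) $H_l$ extends supports by at most $a$ to the left and by at most $CT$ to the right;*

*(iii) $h_l$ is bounded by $C$ and supported in $[-a,a]$, and*
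$$H_l(h_l\chi v_l)=\rho_l\,\mathbf e\,v_{l-1}\quad\text{on }[2a,15a],\qquad\text{where }\rho_l\ge(2^la)^m/C .$$

In (iii), $h_l\chi$ is the product of Laurent polynomials.

*Proof.* Write $\eta=\pi_0\pi_1$, where the polynomial $\pi_0=(1-z/\zeta)^m\pi_2$ has all its zeros on the unit circle and $\pi_1$ has none there. Factor the polyphase matrix of $\pi_1B_l$ as
$$U^{-1}\pi_1B_l=\mathbf X\mathbf Y .$$
Here $\mathbf X$ and $\mathbf Y$ are matrices of Laurent polynomials, the nonzero roots of $\det\mathbf X$ lie on the unit circle, and $\mathbf Y$ is invertible on the circle. Under Hypothesis 3 we take $\mathbf X=I$. Under Hypothesis 2 we use the Smith normal form over $\mathbb C[z,z^{-1}]$, and split each diagonal entry according to the location of its roots. In both cases $\|\mathbf Y\|,\|\mathbf Y^{-1}\|\le C$.

With $\theta=\|\mathbf Y\|^{-2}$, the series $\mathbf Y^{-1}=\sum_{k\ge0}(I-\theta\mathbf Y^*\mathbf Y)^k\theta\mathbf Y^*$ converges geometrically. Truncating it and adding a small constant matrix, we get a Laurent polynomial $\mathbf Z$ with exponents in $[-a/2,a/2]$ such that
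$$\|\mathbf Z-\mathbf Y^{-1}\|\le C2^{-a/C},\qquad\mathbf Z(\omega)=\mathbf Y(\omega)^{-1}.$$
For $a\ge C$ it is invertible on $\ell^2$. Set
$$\tilde A_l=\pi_0U\mathbf X\mathbf Z^{-1},\qquad\mathcal G=\mathbf Z\mathbf X^{-1}U^{-1}\pi_0^{-1}.$$
In $\mathcal G$, rational functions are expanded in increasing powers of $z$. Since $\pi_0(z)\pi_0(-z)$ is a polynomial in $z^2$, we can write
$$\mathcal G=\prod_{i=1}^d(1-z/\omega_i)^{-1}\,\mathbf Z\,\mathcal G_0,\qquad|\omega_i|=1,\quad d\le C,$$
where $\mathcal G_0$ has norm and range at most $C$. In layer $l-1$ we have $\tau=z^{T'}$ with $T'=2^{l-2}T$. Define $q_l(s)=\prod_i(1-\omega_i^{-T'}s)$ and
$$H_l=q_l(\tau)\mathcal G=\prod_{i=1}^d\Big(\sum_{k=0}^{T'-1}(z/\omega_i)^k\Big)\mathbf Z\,\mathcal G_0 .$$
Properties (i) and (ii) follow from these formulas.

For (iii), start from $v_L=1$ and proceed downwards. Given $v_l$, put
$$y=(y^0,y^1)=U^{-1}\big[(1+z/\zeta)^m\chi v_l\big].$$
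Then $y^0(\omega)+\zeta y^1(\omega)=2^m\chi(\zeta)v_l$, so $|y(\omega)|\ge1/C$. Let $r$ be a least common denominator of the entries of $\mathbf X^{-1}y$, and put $y'=r\mathbf X^{-1}y$. We have $y'(\omega)\ne0$. If $r(\omega)=0$, this follows from the minimality of $r$; otherwise it follows from $\mathbf Xy'=ry$.

Let $v_{l-1}$ be the unit vector in the direction of $\mathbf Y(\omega)^{-1}y'(\omega)$. The objects $r,y',v_{l-1}$ do not depend on $a$ or $T$, and under Hypothesis 3 we have $r=1$ and $y'=y$. In both cases, therefore, $|\mathbf Y(\omega)^{-1}y'(\omega)|\ge1/C$.

Let $M=\lfloor2^la/(8m)\rfloor$, and define
$$\beta(z)=\Big(\sum_{k=0}^{M-1}(z/\omega)^k\Big)^m,\qquad h_l(z)=\pi_2(z)\,r(z^2)\,(1-z^2/\omega)^{m-1}\beta(z^2).$$
The polynomial
$$(1-z/\omega)^{m-1}\beta(z)=\big(1-(z/\omega)^M\big)^{m-1}\sum_{k=0}^{M-1}(z/\omega)^k$$
has degree less than $mM$ and coefficients bounded by $2^{m-1}$. Hence $h_l$ is bounded by $C$ and supported in $[-a,a]$. Using $1-z^2/\omega=(1-z/\zeta)(1+z/\zeta)$, we find
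$$\mathcal G(h_l\chi v_l)=\frac{\beta(z)\,\mathbf Z(z)\,y'(z)}{1-z/\omega}.$$
The numerator is supported in $[-2a,2a]$. The quotient thus vanishes to the left of $-2a$. From position $2a$ on, its $k$-th coefficient is
$$\omega^{-k}\beta(\omega)\mathbf Z(\omega)y'(\omega)=\omega^{-k}M^m\,\mathbf Y(\omega)^{-1}y'(\omega).$$
Finally, $q_l(0)=1$, and the other terms of $q_l(\tau)$ delay the sequence by at least $20a$. They do not contribute on $[2a,15a]$. ∎

### 5.2 Proof of Theorem 1

Both lower bounds come from the following statement.

**Proposition 1.** *Assume Hypothesis 1, and either Hypothesis 3 or Hypothesis 2 with zero biases. If $N\ge CL^4$, there are $x,u\in W_N$ with $u\ne0$ and*
$$\|J(x)u\|\le C^L\prod_{l=2}^L\Big(\frac{2^lN}{L^2}\Big)^{-m}\|u\| .$$

*Proof.* Put
$$a=\lfloor N/(C_0L^2)\rfloor,\qquad T=10aL,\qquad\Gamma=\prod_{l=2}^L(2^la)^m,$$
where the constant $C_0$ is fixed in Step 3. If $N\ge C_1L^4$ with $C_1\ge1$, then $N/L^2\ge\sqrt{C_1N}$ and $L\log(2^LN)\le5\sqrt N$. Choosing $C_1$ last, we may therefore assume
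$$a\ge CL\log(2^LN)\tag{5}$$
for any prescribed $C$. We use the objects of Lemma 5, and the intervals
$$I_\nu=[10a\nu-3a,\,10a\nu+3a],\qquad\nu\in\mathbb Z .$$
Consecutive intervals are $4a$ apart, and $\tau I_\nu=I_{\nu+L}$. The interval assigned to layer $l$ is $I_{L-l}$.

**Step 1: A cascade of amplifications.** Let $\tilde h_l$ be the translate of $h_l$ to the centre of $I_{L-l}$. Put $y_l=\tilde h_l\chi v_l$ and $y=y_L$. Let $\Pi$ be restriction to $I_{L-1}$. For operators $P_l$ on layer $l$, define the multilinear expression
$$\Theta(P_2,\dots,P_{L-1})=\Pi H_2P_2H_3\cdots P_{L-1}H_L\,y .$$
For $L=2$ this means $\Pi H_2y$.

Consider $\hat Q_l=\sum_k\omega^k(\tilde h_l)_kQ_k$. Its nonzero rows and columns lie in $I_{L-l}$, and $\hat Q_l(\mathbf ev_l)=y_l$ by (4). By Lemma 5(iii), on $I_{L-l+1}$ the sequence $H_ly_l$ equals $\rho_l\mathbf ev_{l-1}$ times a constant of modulus one. It follows that
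$$\|\Theta(\hat Q_2,\dots,\hat Q_{L-1})\|\ge a^{1/2}\prod_{l=2}^L\rho_l\ge C^{-L}\Gamma\|y\|,$$
where we used $\|y\|\le C(2^La)^{1/2}$. Since $\Gamma\ge a^{L/2}$, we may assume that the factor $C^{-L}\Gamma$ is at least $2$.

Approximate each $\hat Q_l$ by Lemma 4. Take $g=\lfloor a/C\rfloor$, so that the inputs are supported within $2a$ of the centre of $I_{L-l}$. By (5), this changes $\Theta$ by at most
$$C^L2^{-g}(2^LT)^{CL}\|y\|\le\|y\| .$$
Now expand by multilinearity. The moduli of the coefficients sum to at most $C^L$. Hence there are inputs $x_2,\dots,x_{L-1}$, with $x_l$ supported within $2a$ of the centre of $I_{L-l}$, such that
$$\big\|\Theta\big(Q(w_2(x_2)),\dots,Q(w_{L-1}(x_{L-1}))\big)\big\|\ge C^{-L}\Gamma\|y\| .\tag{6}$$

**Step 2: Realization by a single input.** In (6), each layer sees a different input. To pass to one input, define for $\varepsilon=(\varepsilon_2,\dots,\varepsilon_{L-1})\in\{0,1\}^{L-2}$
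$$x^\varepsilon=\sum_{k\in\mathbb Z}\sum_{i=2}^{L-1}\varepsilon_i\tau^kx_i,\qquad E_l^\varepsilon=D(w_l(x^\varepsilon))^{-1}.$$
By locality, for every $l$,
$$E_l^\varepsilon=\frac1{\sigma'(0)}I+\sum_{i=2}^{L-1}\varepsilon_i\sum_{k\in\mathbb Z}\tau^kQ(w_l(x_i))\tau^{-k}.\tag{7}$$
The term with indices $i,k$ has its nonzero rows and columns in $I_{L-i+kL}$. Put
$$u^\varepsilon=E_1^\varepsilon H_2E_2^\varepsilon\cdots H_LE_L^\varepsilon\,y .$$
This sequence is finitely supported. We claim that
$$\sum_\varepsilon(-1)^{L-\sum_i\varepsilon_i}\,\Pi u^\varepsilon=\sigma'(0)^{-2}\,\Theta\big(Q(w_2(x_2)),\dots,Q(w_{L-1}(x_{L-1}))\big).\tag{8}$$

No term of the double sum in (7) meets $I_0$ or $I_{L-1}$. Thus $E_L^\varepsilon y=y/\sigma'(0)$ and $\Pi E_1^\varepsilon=\Pi/\sigma'(0)$. Expand the remaining $L-2$ factors by (7). The alternating sum removes every monomial in $\varepsilon$ that omits a variable. There are $L-2$ variables and $L-2$ affine factors, so in a surviving term each factor contributes a different variable.

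Such a term uses one interval $I_{\nu_l}$ in each layer $2\le l\le L-1$. With $\nu_L=0$ and $\nu_1=L-1$, the integers $\nu_1,\dots,\nu_L$ are distinct modulo $L$. By Lemma 5(ii), the term vanishes unless $\nu_{l-1}\ge\nu_l$ for all $l$. Therefore
$$0=\nu_L<\nu_{L-1}<\dots<\nu_1=L-1,$$
which forces $\nu_l=L-l$. This proves (8).

The sum in (8) has $2^{L-2}$ terms. By (6), there is an $\varepsilon$ with
$$\|u^\varepsilon\|\ge C^{-L}\Gamma\|y\|>0 .\tag{9}$$

**Step 3: Conclusion.** Let $\tilde J$ be $J(x^\varepsilon)$ with each $A_l$ replaced by $\tilde A_l$. All factors commute with $\tau$, so Lemma 5(i) gives
$$\tilde Ju^\varepsilon=q_2(\tau)\cdots q_L(\tau)\,y,\qquad\|J(x^\varepsilon)-\tilde J\|\le C^L2^{-a/C}.$$
By (9) and (5),
$$\|J(x^\varepsilon)u^\varepsilon\|\le C^L\|y\|+C^L2^{-a/C}\|u^\varepsilon\|\le C^L\Gamma^{-1}\|u^\varepsilon\| .$$
Since $J(x^\varepsilon)$ is real, the same bound holds for a nonzero $u$ equal to the real or the imaginary part of $u^\varepsilon$.

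Each $H_l$ extends supports by at most $CT$, and each $E_l^\varepsilon$ by at most $6a$. Thus $u$ is supported in $[-CL^2a,CL^2a]$, where $C$ does not depend on $C_0$. Choose $C_0$ so that this interval lies in $[-N/2,N/2]$. Let $x$ be the restriction of $x^\varepsilon$ to $[-N,N]$. By locality, $J(x)u=J(x^\varepsilon)u$. ∎

*Proof of Theorem 1.* (a) The map $\Phi$ is injective on $W_1$, so $\Lambda_N\ge\Lambda_1>0$. Let $N$ be large. If $x,x'$ are supported in $[N/3,N]$, then by locality $\Phi(x)-\Phi(x')$ does not change when the compactly supported biases are removed. Apply Proposition 1 with $\lfloor N/4\rfloor$ in place of $N$, and translate $x$ and $u$ into $[N/3,N]$. This gives $\lambda_N\le CN^{-m(L-1)}$. Small values of $N$ are covered by $\kappa_N\ge1$.

(b) For the lower bound, Proposition 1 estimates $\lambda_N$, and it remains to show that $\Lambda_N\ge C^{-L}$. Let $\mathbf B=U^{-1}B_l$. Since $\eta(1)=1$ and $\eta(-1)=0$, the operator $A_l$ maps the constant sequence $v$ to the constant sequence $\frac12(I\ \ I)\mathbf B(1)v$. This linear map has a right inverse of norm at most $\sqrt2K$. On constant sequences, $\tilde\sigma_l$ acts in each channel as $s_l^{-1}\sigma(s_l\,\cdot)$. Hence some constant input of size at most $C^L$ has the constant output $1$. Restrict this input to $[-N,N]$ and compare it with $\Phi(0)=0$. This gives $\Lambda_N\ge C^{-L}$.

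For the upper bound, clearly $\Lambda_N\le C^L$. If $y$ has at most $M$ nonzero vector coefficients, then $|y(z)|^2\le M\|y\|^2$ on the unit circle. Arcs of length $1/(CM)$ around the zeros of $\eta$ therefore carry at most half of $\|y\|^2$. Outside these arcs $|\eta|\ge M^{-m_*}/C$, and so
$$\|\eta y\|\ge M^{-m_*}\|y\|/C .$$
For inputs in $W_N$, differences of features in layer $l$ have at most $C2^lN$ nonzero coefficients. Multiplying the lower Lipschitz bounds of all the layers completes the proof. ∎

### 5.3 Proof of Theorem 2

We first check that the losses do not multiply at the origin.

**Lemma 6.** *Assume Hypothesis 3, and that $-1$ is the only zero of $\eta$ on the unit circle. Then $\|A_L\cdots A_2u\|\ge C^{-L}N^{-m}\|u\|$ for $u\in W_N$.*

*Proof.* By (1), $A_L\cdots A_2=\prod_{i=0}^{L-2}\eta(z^{2^i})\,B_L\cdots B_2$. On the unit circle,
$$|\eta(z)|\ge|1+z|^m/C,\qquad\prod_{i=0}^{L-2}|1+z^{2^i}|\ge\tfrac12|1-z^{2^{L-1}}| .$$
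In layer $L$, multiplication by $1-z^{2^{L-1}}$ is the difference operator with a step of one position. By telescoping, it is bounded below by $1/(CN)$ on sequences supported in $[-CN,CN]$. Apply this $m$ times to $B_L\cdots B_2u$, whose norm is at least $K^{1-L}\|u\|$. ∎

*Proof of Theorem 2.* (a) Restriction to an affine subspace does not increase the condition number. Conversely, any two pairs of points of $W_N$ lie in an affine subspace of dimension $S\ge3$.

(b) The range $\mathcal A$ of $\Psi_1$ has codimension $k$. There is thus a set of $k$ coordinates outside which the coordinates of a point of $\mathcal A$ can be prescribed freely. Let $x,u$ be given by Proposition 1 for the window size $N'=\lfloor\bar N/4\rfloor$. The interval $[-N,N]$ contains $2k+1$ disjoint integer translates of $[-N'-3R,N'+3R]$. Select $k+1$ of them that contain none of the exceptional coordinates.

Choose $x'\in\mathcal A$ equal to the corresponding translate of $x$ on each selected interval. Choose $x''\in\mathcal A$ equal to zero on all of them. Some nonzero combination $u'$ of the $k+1$ translates of $u$ is parallel to $\mathcal A$. The vectors $J(x'')u'$ and $J(x')u'$ are derivatives of $G$ at two points in the same direction. By locality,
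$$\kappa(G)\ge\frac{\|J(x'')u'\|}{\|J(x')u'\|}=\frac{\|J(0)u\|}{\|J(x)u\|}.$$
Since $J(0)=\sigma'(0)^LA_L\cdots A_2$, Lemma 6 and Proposition 1 give the result. ∎

## 6 Conclusions

The injectivity of non-expansive CGNNs comes with a condition number that is quasi-polynomial in the resolution for deep networks. Orthogonal filters do not prevent this. The cause is the interaction between the nonlinearity and the Nyquist zero of the projected convolution. It disappears if the discrete layers $B_l$ act directly on the scaling coefficients and the function is synthesized at the end, an alternative mentioned in the conclusions of [1].

Our bounds are worst-case bounds, and the inputs that attain them may be large. They do not exclude that a particular fully connected layer with small $S$ gives a well-conditioned generator. They also leave the signal-space estimate of [1, Theorem 2] unaffected. Two questions remain open: the exact exponent in the standard architecture if $m<m_*$, and a lower bound that is uniform in the depth without a bound on $K$.

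## Appendix A: Extensions

### A.1 The leaky ReLU and arbitrary biases

The experiments of [1] use the simplified architecture with $\sigma(t)=\max(t,\alpha t)$, $0<\alpha<1$.

**Theorem 3.** *For this architecture and this activation, Theorem 1 holds with arbitrary biases $b_k^l\in V_{j_l}$.*

*Proof.* The upper bound uses only locality and the bi-Lipschitz property of $\sigma$. By homogeneity, $s^{-1}\Phi(s\,\cdot)$ converges pointwise to the network without biases as $s\to\infty$. Removing the biases therefore cannot increase $\kappa_N$. The bounds for $\Lambda_N$ are unchanged, so it suffices to prove Proposition 1. We may take $s_l=1$.

Fix $a$ and $T$ as in that proof. Choose a $T$-periodic input $\xi$ such that no entry of $A_lD_{l-1}\cdots A_2D_1\xi$ vanishes, for any $l\ge1$ and any $T$-periodic diagonal matrices $D_i$ with entries in $\{\alpha,1\}$. For $l=1$ this expression means $\xi$. These are finitely many linear functionals of $\xi$. Each is nonzero by the proof of Lemma 2, since $T>2R$. Hence such a $\xi$ exists.

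Let $x$ be $T$-periodic. By induction on $l$, for all small $\delta>0$ the sequence
$$w_l(x+\delta\xi)=w_l(x)+\delta A_lD_{l-1}(x)\cdots A_2D_1(x)\xi$$
has no zero entry, and the diagonal matrix $D_l(x)$ of the slopes of $\sigma$ at its entries does not depend on $\delta$. Thus $D_L(x)A_L\cdots A_2D_1(x)$ is the Jacobian of $\Phi$ at $x+\delta\xi$. Each diagonal entry of $D_l(x)$ depends only on $x$ within distance $R$. It is determined by the sign of $w_l(x)$ wherever $w_l(x)\ne0$.

For a set $F$ of entries of layer $l$, let $Q_F$ be the change in $D_l(0)^{-1}$ caused by switching the slopes on $F$. This is additive over disjoint sets. For the periodization $x$ of an input supported within $2a$ of the centre of some $I_\nu$, the matrix $D_l(x)^{-1}-D_l(0)^{-1}$ is the periodization of some $Q_F$. This $Q_F$ replaces $Q(w_l(\cdot))$.

Lemma 2 remains valid, since $\sigma$ is a bijection. It allows us to prescribe the signs of $w_l$, and hence $F$, on an interval. The averaging argument of Lemma 4 therefore approximates every $Q_F$. The nonzero entries of $Q_F$ are $\pm(1/\alpha-1)$, with a sign that depends only on the entry. So every finitely supported diagonal matrix with entries bounded by one is a combination of such $Q_F$, with coefficients whose moduli sum to at most $C$.

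Step 1 of Proposition 1 now applies with $\chi=1$ and with $Q_k$ the projection onto the index $k$. Steps 2 and 3 apply with $D_l(0)^{-1}$ as the constant term in (7), and with $D_L(0)y$ in place of $y$ in the definition of $u^\varepsilon$. The factor $\sigma'(0)^{-2}$ in (8) becomes $D_1(0)^{-1}$. ∎

Without biases this network is positively homogeneous, so the lower bounds hold on every ball of $W_N$ centred at the origin.

### A.2 The two-dimensional case

The two-dimensional CGNNs of [1] use the spaces $V_j\otimes V_j$ and $c_l=4^{L-l}$ channels. The window is $[-N,N]^2$, and $A_l=\eta(z_1)\eta(z_2)B_l$.

**Theorem 4.** *Under Hypotheses 1 and 3, Theorem 1(b) holds in two dimensions with $2m$ and $2m_*$ in place of $m$ and $m_*$.*

*Proof.* The upper bound follows by applying the estimate for $\|\eta y\|$ in each variable. The bound for $\Lambda_N$ again follows from constant inputs. For Proposition 1, replace intervals by squares, let $U$ interleave four arrays, and make the following changes.

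In Lemma 2, each factor $\eta(z_i)$ is surjective on all arrays and $B_l$ is surjective on $\ell^2$. Hence $A_l$ can produce any values on a finite set.

In Lemma 3, use $\mathbf e\otimes\mathbf e$. For the standard architecture, use the function $\psi(t_1)\psi(t_2)$ and arrays that depend only on the parity of $k_1+k_2$. After truncation to a square of side $2M$, the main term has order $M^2$ and the error is $O(M^{3/2})$. Thus $\chi(\zeta,\zeta)\ne0$. Lemma 4 is unchanged.

In Lemma 5 we have $\mathbf X=I$. Let $\tau_1,\tau_2$ be the translations by $T$ in the two variables. Replace $\pi_i$, $h_l$ and $q_l(\tau)$ by $\pi_i(z_1)\pi_i(z_2)$, $h_l(z_1)h_l(z_2)$ and $q_l(\tau_1)q_l(\tau_2)$. The response becomes
$$\frac{\beta(z_1)\beta(z_2)\,\mathbf Z\,y'}{(1-z_1/\omega)(1-z_2/\omega)},\qquad y'=U^{-1}\big[(1+z_1/\zeta)^m(1+z_2/\zeta)^m\chi v_l\big].$$
So (iii) holds on $[2a,15a]^2$ with $\rho_l\ge(2^la)^{2m}/C$.

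Finally, assign the square $I_{L-l}\times I_{L-l}$ to layer $l$, and periodize in both variables. The ordering argument for (8) applies to each coordinate separately. The rest of the proof is unchanged, with $\Gamma$ replaced by $\Gamma^2$. ∎
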